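# The price of nested underestimators in the αBB global optimization method

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, two goals of the αBB algorithm are shown to conflict. The underestimators should be *nested*, that is, they should only tighten when a box is bisected, and their maximum separation distance should be small. Rules that construct one αBB underestimator per node for a given function of $n$ variables are considered. The *loss* of a rule at a node is the ratio of its maximum separation distance to the smallest one permitted by the interval Hessian matrix.

Under longest-edge bisection, with ties broken by index, a quartic polynomial is exhibited on which every nested rule has loss $\Omega(n/\log n)$ at some node. A new nested rule has loss $O(n/\log n)$ for all $C^2$ functions under the same branching strategy. In the worst case, the best nested rule therefore improves on the optimal uniform diagonal shift by a factor of order exactly $\log n$. If the branching variable is unrestricted, the loss is unbounded already for $n=2$.

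For functions that are concave in each variable separately, a nested rule with loss at most $\sqrt n+\frac12$ under unrestricted branching is given. This order is optimal for rules that depend only on the function and the current box, and optimal up to a factor $O(\log^{3/2}n)$ for all rules. The lower bounds require no complexity assumption.

## 1. Introduction

Deterministic global optimization methods bound a nonconvex problem from below on each box of a branch-and-bound tree. In the αBB algorithm (Maranas and Floudas, 1994; Adjiman *et al.*, 1998), a general twice-differentiable term is made convex by a separable quadratic with one parameter $\alpha_i$ per variable. Adjiman *et al.* (1998) proposed six ways of computing a common value for these parameters from an interval Hessian matrix, and three ways of computing individual values. They also set out two goals. In their Section 2, the lower bounding problems are to become tighter as the domain is partitioned, so that the lower bounds do not decrease. In their Section 3.2, methods are ranked by the maximum separation distance between function and underestimator, which their Method II.3 seeks to minimize.

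Later work has concentrated on the second goal, one box at a time. Skjäl *et al.* (2012) studied nondiagonal perturbations, and Skjäl and Westerlund (2014) proposed and compared further polynomial-time methods. The scaled Gerschgorin method was improved by Hladík (2015) and by Nerantzis and Adjiman (2019), while Hladík (2016) used sharper enclosures of the Hessian matrix. The best-known obstacles in this direction are computational. It is NP-hard to test the positive definiteness of an interval matrix (Rohn, 1994) or the convexity of a cubic over a box (Ahmadi and Hall, 2020).

The first goal has mostly been examined for other relaxations. Scott *et al.* (2011) established it for McCormick relaxations under the name of partition monotonicity. Barros-González *et al.* (2026) discuss how child bounds can fall below parent bounds in reformulation-linearization algorithms. To our knowledge, no lower bound has been published on the accuracy that must be given up to make αBB underestimators nested.

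Similar monotonicity requirements have been studied elsewhere. Immorlica *et al.* (2008) bound the quality of cross-monotonic cost-sharing schemes by averaging over interchangeable agents, and averaging of this kind is used below. In online covering (Buchbinder and Naor, 2009), constraints accumulate, variables may only increase, and logarithmic ratios are attainable. The present problem runs in the opposite direction: the constraints are relaxed and the variables may only decrease.

In Section 2, nesting is characterized, and the scaled Gerschgorin method and Method II.3 are shown to violate it. The order of the unavoidable loss for general functions is determined in Section 3. Section 4 treats componentwise concave functions, a class that contains all sums of bilinear, trilinear and univariate concave terms. Throughout, the function is treated as a single term and receives a single underestimator at each node.

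## 2. Nested underestimators in the αBB algorithm

### 2.1. The underestimator and its parameters

The variables are scaled so that the initial domain is $X=[0,1]^n$, with $n\ge2$, and $f\in C^2(X)$. On a box $B=[\mathbf x^L,\mathbf x^U]\subseteq X$ with widths $w_i=x_i^U-x_i^L>0$, a vector $\alpha\ge0$ defines the underestimator

$$\mathscr L(\mathbf x)=f(\mathbf x)-\sum_{i=1}^n\alpha_i(x_i-x_i^L)(x_i^U-x_i).\tag{1}$$

The separation $f-\mathscr L$ is largest at the midpoint of $B$, where it equals

$$d(\alpha,B)=\frac14\sum_{i=1}^n\alpha_iw_i^2 .$$

Let $[H](B)$ be the optimal interval Hessian matrix. It consists of the symmetric matrices whose entries lie in the ranges $[\underline h_{ij},\bar h_{ij}]$ of the second derivatives of $f$ over $B$. Define

$$P(B)=\{\alpha\ge0:\ H+2\,\mathrm{diag}(\alpha)\succeq0\ \text{ for all }H\in[H](B)\},\qquad d^*(B)=\min_{\alpha\in P(B)}d(\alpha,B).$$

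Every $\alpha\in P(B)$ makes $\mathscr L$ convex on $B$. The set $P(B)$ is nonempty, closed and convex. It is also upward closed, meaning that it contains every vector that dominates one of its elements. Moreover,

$$B'\subseteq B\quad\Longrightarrow\quad P(B')\supseteq P(B).\tag{2}$$

The upper bounds of this paper remain true if $P$ and $d^*$ are defined from any other inclusion-isotone enclosure of the Hessian matrix, such as a natural interval extension.

### 2.2. A criterion for nesting

A *node* is a finite sequence of boxes that starts at $X$, each box being one half of its predecessor, bisected along some coordinate. A node is denoted by its last box. Under *longest-edge bisection*, the coordinate bisected is always that of a longest edge, with ties broken in favor of the smallest index.

**Definition 2.1.** *A rule for $f$ assigns to each node $B$ a vector $\alpha(B)\ge0$ for which (1) is convex on $B$. It is a box rule if $\alpha(B)$ depends only on the last box. It is nested if the underestimator of every child is at least that of its parent throughout the child box.*

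A rule may be designed for the particular function and branching strategy, and may use unlimited computation. It need not choose its parameters from $P(B)$.

**Lemma 2.2.** *Let $B'$ be one half of $B$, with widths $\mathbf w'$ and $\mathbf w$ respectively. Let $\mathscr L'$ and $\mathscr L$ be convex underestimators of the form (1) on these boxes, with parameters $\alpha'$ and $\alpha$. The following are equivalent:*

1. *$\mathscr L'\ge\mathscr L$ on $B'$;*
2. *$\alpha_i'w_i'\le\alpha_iw_i$ for all $i$;*
3. *$\min_{B'}(\mathscr L'+\mu^T\mathbf x)\ge\min_B(\mathscr L+\mu^T\mathbf x)$ for all $\mu\in\mathbb R^n$.*

*Proof.* The two boxes share a vertex. At a small distance $\theta$ from it along the $i$th edge, the two separations are $\alpha_i'\theta(w_i'-\theta)$ and $\alpha_i\theta(w_i-\theta)$. Dividing by $\theta$ and letting $\theta\to0$ shows that 1 implies 2.

The $i$th term of the sum in (1) equals $\alpha_iw_i\cdot ab/(a+b)$, where $a=x_i-x_i^L$ and $b=x_i^U-x_i$. The fraction is nondecreasing in $a$ and $b$, so 2 implies 1.

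Clearly 1 implies 3. Conversely, given $\bar{\mathbf x}\in B'$, take $\mu=-\nabla\mathscr L(\bar{\mathbf x})$. By convexity, $\bar{\mathbf x}$ minimizes $\mathscr L+\mu^T\mathbf x$ over $B$, and 3 gives $\mathscr L'(\bar{\mathbf x})\ge\mathscr L(\bar{\mathbf x})$. □

A method based on the Hessian matrix does not see the linear part of $f$. For such a method, nesting is therefore exactly the guarantee that the computed lower bounds do not decrease, whatever the linear part may be.

### 2.3. Assessment of nested rules

**Definition 2.3.** *The loss of a rule at a node $B$ is $d(\alpha(B),B)/d^*(B)$, where $0/0=1$ and $d/0=\infty$ for $d>0$.*

A large loss is visible in the lower bounds themselves. Let $\mathscr L^*$ be an underestimator attaining $d^*=d^*(B)$, let $\bar{\mathbf x}$ be the midpoint of $B$, and add to $f$ the linear function that makes $\nabla\mathscr L^*(\bar{\mathbf x})=0$. Then $\mathscr L^*$ gives the bound $f(\bar{\mathbf x})-d^*$, whose error is at most $d^*$. Parameters with loss $K$ give a bound of at most $f(\bar{\mathbf x})-Kd^*$, whose error is at least $(K-1)d^*$.

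### 2.4. Illustrative example

Consider

$$f(x_1,x_2)=x_1^2+4x_1x_2+x_2^2+x_1+x_2 .\tag{3}$$

The underestimator is convex if and only if $(1+\alpha_1)(1+\alpha_2)\ge4$. On the two boxes of Table 1, the Gerschgorin method scaled by the widths (Method II.1 of Adjiman *et al.*, 1998) and Method II.3 both return the optimal parameters.

Table 1. Results for the illustrative example using Method II.1 or II.3

| Box | $\alpha$ | $\mathscr L$ | Lower bound |
|---|---|---|---|
| $[0,1]\times[0,1]$ | $(1,1)$ | $2(x_1+x_2)^2$ | $0$ |
| $[0,\frac12]\times[0,1]$ | $(3,0)$ | $(2x_1+x_2)^2-\frac12x_1+x_2$ | $-\frac1{64}$ |

The bound is exact at the root and becomes worse after one bisection, so neither method is nested. This does not endanger convergence, since a solver can retain the numerical bound of the parent. The question is how much accuracy is lost when the underestimators themselves are required to tighten.

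## 3. Nested rules for general twice-differentiable functions

### 3.1. Unrestricted branching

**Proposition 3.1.** *For the function (3) and every integer $j\ge1$, there is a sequence of $7j$ bisections along which every nested rule has loss at least $4^j/3$ at some node.*

*Proof.* Pass from $X$ to $B'=[0,1]\times[0,8^{-j}]$ and then to $B''=[0,16^{-j}]\times[0,8^{-j}]$. Suppose that the loss is at most $K$ at both nodes.

Comparison with the vector $(0,3)$ gives $\alpha_1(B')\le3K\,64^{-j}$, so $\alpha_1(B'')\le3K\,4^{-j}$ by Lemma 2.2. Comparison with $(3,0)$ on $B''$ gives $\alpha_2(B'')\le3K\,4^{-j}$. Convexity requires one of the two parameters to be at least 1. □

The shape of the boxes must therefore be restricted. Longest-edge bisection is assumed in the rest of this section, so the widths of a box differ by at most a factor 2. Let

$$s(B)=\min\{\|\alpha\|_1:\alpha\in P(B)\},$$

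and let $\beta(B)$ be a minimizer. Comparing each width with the largest and the smallest one gives

$$\|\alpha\|_1\le Ks(B)\quad\Longrightarrow\quad d(\alpha,B)\le4Kd^*(B).\tag{4}$$

The method of Hertz (1992), which is Method I.6 of Adjiman *et al.* (1998), returns the smallest multiple of $\mathbf 1=(1,\dots,1)^T$ in $P(B)$. It is nested by (2). Since $s(B)\mathbf 1\in P(B)$, its loss is at most $4n$, and for $f=-x_1^2$ its loss at the root is $n$. The next theorem shows that individual parameters can improve this order by at most a logarithmic factor.

### 3.2. A lower bound for longest-edge bisection

**Theorem 3.2.** *For all sufficiently large $n$, there is a polynomial of degree four in $n$ variables such that, under longest-edge bisection, every nested rule has loss at least*

$$\Big(\frac1{12}-o(1)\Big)\frac{n}{\log_2n}$$

*at some node of depth $O(\sqrt n\log n)$.*

The construction has about $n/2$ candidate variables. At each of $k$ stages, branching makes it possible to convexify $f$ cheaply through one candidate. Different descendants use different candidates, so in one of them the rule has already fixed a parameter that is too small.

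*Proof.* Let $k=\lceil\log_4n\rceil$ and $N=2^k$, and let $m$ be the largest integer with $2m^2+(3k+1)m+1\le n$. Then $m\sim\sqrt{n/2}$, and $m>k$ for large $n$. The indices $g,i$ run over $1,\dots,m$, and $l$ runs over $1,\dots,k$.

*Step 1: the function.* The first $2mk$ variables are $\zeta=(\xi_{lg},\eta_{li})$, listed in order of increasing $l$. The remaining variables form the vector $\mathbf u$. They are $y$, $z_g$, $a_{gi}$, $b_{gi}$ and $c_{gl}$, together with unused variables that bring the total to $n$. Define

$$e_{gi}=a_{gi}-Nz_g-Nb_{gi},\qquad e'_{gl}=Nz_g-2^ly-Nc_{gl},$$

$$\sigma_{gi}(\zeta)=4\sum_l\xi_{lg}\eta_{li},\qquad\sigma'_{gl}(\zeta)=2\xi_{lg},$$

and the quadratic form in $\mathbf u$

$$q_\zeta(\mathbf u)=-y^2+2\sum_{g,i}\big[e_{gi}^2+\sigma_{gi}(\zeta)(Nb_{gi})^2\big]+2\sum_{g,l}\big[(e'_{gl})^2+\sigma'_{gl}(\zeta)(Nc_{gl})^2\big].$$

Let $C$ bound the absolute values on $X$ of all second derivatives of $q_\zeta(\mathbf u)$ with respect to $(\zeta,\mathbf u)$. Set $\delta=4^{-k}/n$, $M=nC+n^2C^2/\delta$ and

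$$f(\zeta,\mathbf u)=q_\zeta(\mathbf u)+M\|\zeta\|_2^2 .$$

In the $\mathbf u$-block of the Hessian matrix, only diagonal entries vary, and they are nondecreasing functions of $\zeta$ on $X$. Let $\zeta^L$ be the $\zeta$-part of the lower corner of a box $B$. For every $H\in[H](B)$ and every direction $\mathbf p=(\mathbf r,\mathbf u)\in\mathbb R^n$,

$$\tfrac12\mathbf p^TH\mathbf p\ \ge\ q_{\zeta^L}(\mathbf u)-nC\|\mathbf u\|_2\|\mathbf r\|_2+(M-nC)\|\mathbf r\|_2^2\ \ge\ q_{\zeta^L}(\mathbf u)-\delta\|\mathbf u\|_2^2.\tag{5}$$

*Step 2: the nodes.* The first $2mk$ bisections split each component of $\zeta$ once, in order. Pairs $(g_1,i_1),\dots,(g_k,i_k)$ determine nodes $B_0=X,B_1,\dots,B_k$ as follows. To pass from $B_{l-1}$ to $B_l$, take the upper half for $\xi_{lg_l}$ and $\eta_{li_l}$, and the lower half for the other $2m-2$ variables of stage $l$. All components of $\mathbf u$ keep width 1. We claim that, for any choice of the pairs,

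$$4d^*(B_l)\le3\cdot4^{-l},\qquad l=0,\dots,k.\tag{6}$$

Let $l\ge1$ and omit the subscripts $g_l,i_l,l$. At the lower corner of $B_l$ we have $\sigma\ge1$ and $\sigma'=1$. Since $2^ly=a-e-Nb-e'-Nc$, the Cauchy–Schwarz inequality gives

$$4^ly^2\le\Big(\frac{4^l}2+2\Big)\Big(2\cdot4^{-l}a^2+2e^2+2(Nb)^2+2(e')^2+2(Nc)^2\Big).$$

The first factor is at most $4^l$. Hence $q_{\zeta^L}(\mathbf u)+2\cdot4^{-l}a^2\ge0$ for all $\mathbf u$.

By (5), an element of $P(B_l)$ is obtained by assigning $0$ to the components of $\zeta$, $\delta$ to each component of $\mathbf u$, and a further $2\cdot4^{-l}$ to $a$. These parameters sum to at most $4^{-k}+2\cdot4^{-l}$, which proves (6). For $l=0$, assign a further 1 to $y$ instead.

*Step 3: the choice of the pairs.* Suppose that a nested rule has loss at most $K$ at all nodes of depth at most $2mk$. By (6), its parameters for the components of $\mathbf u$ sum to at most $3K\,4^{-l}$ at $B_l$.

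Once $B_{l-1}$ is fixed, there are at least $R=m(m-k)$ pairs $(g,i)$ with $g\notin\{g_1,\dots,g_{l-1}\}$. Let $(g_l,i_l)$ be one for which the parameter of $a_{gi}$ at $B_{l-1}$ is smallest. That parameter is at most $12K\,4^{-l}/R$. The width of $a_{g_li_l}$ remains 1, so Lemma 2.2 gives

$$\alpha_{a_{g_li_l}}(B_k)\le\frac{12K}{R}\,4^{-l},\qquad l=1,\dots,k.\tag{7}$$

*Step 4: a direction of negative curvature.* Since the $g_l$ are distinct, a direction $\mathbf u$ can be defined by

$$y=1,\qquad a_{g_li_l}=2^l,\qquad z_{g_l}=2^l/N\qquad(l=1,\dots,k),$$

with all other $a_{gi}$, all other $z_g$ and the unused components equal to zero, and

$$b_{gi}=a_{gi}/N-z_g,\qquad c_{gl}=z_g-2^l/N .$$

All $e_{gi}$ and $e'_{gl}$ vanish. At the lower corner of $B_k$, the only nonzero coefficients $\sigma_{gi}$ and $\sigma'_{gl}$ are $\sigma_{g_li_l}$ and $\sigma'_{g_ll}$, and $b_{g_li_l}=c_{g_ll}=0$. Thus $q_{\zeta^L}(\mathbf u)=-1$.

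Every component of $\mathbf u$ other than the $a_{g_li_l}$ lies in $[-1,1]$. The Hessian matrix of the underestimator on $B_k$ is positive semi-definite at the lower corner. Testing it in the direction $(0,\mathbf u)$ and using (7) gives

$$1\le\sum_j\alpha_j(B_k)\,u_j^2\le\frac{12Kk}{R}+3K\,4^{-k}\le\frac{(12k+3)K}{R},$$

because $R\le n\le4^k$. Finally, $R\sim n/2$ and $12k+3\sim6\log_2n$. □

### 3.3. A rule of matching order

**Method A: Moving average method.** This method adds a small uniform shift to an average of recent optimal solutions. Each reduction of the uniform shift leaves room for a new solution to enter the average.

Let $J=\lfloor\log_2n\rfloor$. Each node carries a number $\tau$ and vectors $\beta^1,\dots,\beta^J$, and uses

$$\alpha=\frac1J\Big(\tau\mathbf 1+\sum_{j=1}^J\beta^j\Big).\tag{8}$$

At the root, $\tau=s(X)$ and every $\beta^j$ equals $\beta(X)$. Any other node $B$ starts from the data of its parent and proceeds as follows.

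1. If $s(B)=0$, set $\tau$ and all the $\beta^j$ to zero.
2. Otherwise, as long as $\tau\ge2s(B)$, replace $\tau$ by $\tau/2$ and $(\beta^1,\dots,\beta^J)$ by $(\beta(B),\beta^1,\dots,\beta^{J-1})$.

**Theorem 3.3.** *For every $f\in C^2(X)$, Method A is a nested rule with $\alpha(B)\in P(B)$. Under longest-edge bisection, its loss is at most $16n/\lfloor\log_2n\rfloor$ at every node.*

*Proof.* The following relations hold at the root:

$$s(B)\le\tau,\qquad\beta^j\in P(B),\qquad\|\beta^j\|_1\le2^{j-1}\tau\qquad(j=1,\dots,J).$$

They pass to a child by (2), and Step 1 preserves them. In Step 2, the new first vector has norm $s(B)\le\tau/2$, and every retained vector moves back one position as $\tau$ is halved. The relations therefore always hold. Since $P(B)$ is convex and upward closed, (8) belongs to $P(B)$.

One replacement in Step 2 changes $J\alpha_i$ by

$$-\tau/2+\beta_i(B)-\beta_i^J\le-\tau/2+s(B)\le0 .$$

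No parameter ever increases, so the rule is nested by Lemma 2.2.

On termination, $\tau\le2s(B)$. Since $2^J\le n$,

$$\|\alpha\|_1\le\frac{(n+2^J-1)\tau}{J}\le\frac{4n}{J}\,s(B),$$

and (4) completes the proof. □

Theorems 3.2 and 3.3 show that the smallest worst-case loss is $\Theta(n/\log n)$. The constants have not been optimized, and the advantage over the Hertz method is asymptotic.

## 4. Nested rules for componentwise concave functions

In this section, $\partial^2f/\partial x_i^2\le0$ on $X$ for every $i$, and the branching variable is unrestricted. The Gerschgorin method scaled by the widths now gives

$$\alpha_iw_i=\frac12\Big(|\underline h_{ii}|\,w_i+\sum_{j\ne i}\max\{|\underline h_{ij}|,|\bar h_{ij}|\}\,w_j\Big).$$

It is therefore nested by Lemma 2.2. The example at the end of Section 4.1 shows that its loss can be $n-1$.

### 4.1. A rule with loss of order $\sqrt n$

**Method B: Stretching method.** For $t>0$, let

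$$V_i(B,t)=\min_{\beta\in P(B)}\Big(\beta_it^2+\sum_{j\ne i}\beta_jw_j^2\Big).$$

This is four times the optimal separation distance when the $i$th edge is given length $t$ and the interval Hessian matrix is left unchanged. The parameters are

$$\alpha_i(B)=\frac1{w_i}\ \inf_{t\ge w_i}\frac{V_i(B,t)}{2t-w_i}.\tag{9}$$

**Lemma 4.1.** *If $\underline h_{ii}\le0$, then $V_i(B,t)$ is a convex function of $t>0$.*

*Proof.* Let $\omega$ be the vector $\mathbf w$ with $w_i$ replaced by $t$, and put $\gamma_j=\beta_j\omega_j^2$. Then $\beta\in P(B)$ if and only if $\gamma\ge0$ and

$$\sum_{j,k}H_{jk}\,\omega_j\omega_k\,p_jp_k+2\sum_j\gamma_jp_j^2\ge0$$

for all $\mathbf p$ and all $H\in[H](B)$ whose diagonal entries are at their lower bounds. The only term that is not affine in $(\gamma,t)$ is $\underline h_{ii}t^2p_i^2$, which is concave. The feasible pairs $(\gamma,t)$ thus form a convex set. Minimizing $\sum_j\gamma_j$ over this set for fixed $t$ gives a convex function of $t$. □

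**Theorem 4.2.** *For every componentwise concave $f\in C^2(X)$, Method B is a nested box rule with $\alpha(B)\in P(B)$. Its loss is at most $\sqrt n+\frac12$ on every box.*

*Proof.* When $B$ is replaced by a sub-box, the numerator in (9) does not increase, by (2). The denominator $2t-w_i$ does not decrease, and the range of $t$ does not shrink. Hence $\alpha_iw_i$ does not increase.

Fix $B$, let $\beta\in P(B)$ attain $d^*(B)$, and put $v=\sum_j\beta_jw_j^2=4d^*(B)$. Then

$$V_i(B,t)\le v+\beta_i(t^2-w_i^2)\tag{10}$$

for all $t>0$, with equality at $t=w_i$. By Lemma 4.1, $V_i(B,\cdot)$ has a subgradient at $w_i$, and (10) forces it to equal $2\beta_iw_i$. Since $v\ge\beta_iw_i^2$,

$$V_i(B,t)\ge v+2\beta_iw_i(t-w_i)\ge\beta_iw_i(2t-w_i).$$

Thus $\alpha\ge\beta$, so $\alpha\in P(B)$. By Lemma 2.2, the method is a nested rule.

If $\beta_i>0$, take $t=w_i/2+\sqrt{v/\beta_i}$, which exceeds $w_i$. By (10), $V_i(B,t)\le2v+w_i\sqrt{v\beta_i}$, and (9) gives

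$$\alpha_iw_i^2\le\sqrt{v\,\beta_iw_i^2}+\tfrac12\beta_iw_i^2 .$$

If $\beta_i=0$, the same inequality follows by letting $t\to\infty$. Summing over $i$ and applying the Cauchy–Schwarz inequality gives $\sum_i\alpha_iw_i^2\le(\sqrt n+\frac12)v$. □

Optimization over $P(B)$ can be expensive. In Appendix A, a version with loss at most $2\sqrt n+1$ is obtained from $n$ semi-definite programs of polynomial size.

*Illustrative example.* Let $f=\sum_{i<j}x_ix_j$ on $X$. The vector $\frac12\mathbf 1$ belongs to $P(X)$. It is optimal because convexity requires $\alpha_i+\alpha_j\ge1$ for $i\ne j$. The Gerschgorin method gives $\alpha_i=(n-1)/2$, which is 10 for $n=21$. In the same dimension, $t=5$ in (9) and (10) shows that Method B gives $\alpha_i\le2.5$.

### 4.2. Lower bounds

The functions below are sums of bilinear terms, so their interval Hessian matrices have no overestimation. For a quadratic form $f$, the underestimator is convex if and only if $f(\mathbf p)+\sum_i\alpha_ip_i^2\ge0$ for all $\mathbf p$.

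**Theorem 4.3.** *For every $n\ge2$, there is a sum of bilinear terms in $n$ variables for which, under unrestricted branching, every nested box rule has loss at least $\frac12(\sqrt{\lfloor n/2\rfloor}-1)$ on some box.*

*Proof.* Take disjoint groups $G_1,G_2$ of $r=\lfloor n/2\rfloor$ variables each, with sums $S_1,S_2$. Let $\varepsilon\le1/r$ be a power of $\frac12$, let $\lambda=1/(\varepsilon\sqrt r)\ge1$, and set

$$f=S_1^2+2\lambda S_1S_2+S_2^2-\sum_{i\in G_1\cup G_2}x_i^2 .$$

All the terms $x_i^2$ cancel. Let $B_1$ be obtained from $X$ by restricting the variables of $G_2$ to $[0,\varepsilon]$, and $B_2$ by restricting those of $G_1$ in the same way. The box $B_3=B_1\cap B_2$ is reached from each of them by bisections.

Assign the parameter 1 to $G_1$ and $r\lambda^2$ to $G_2$. Since $\sum_{G_2}x_i^2\ge S_2^2/r$, the resulting form is at least $(S_1+\lambda S_2)^2$. Hence $4d^*(B_1)\le r+r^2\lambda^2\varepsilon^2=2r$, and by symmetry the same holds for $B_2$.

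Suppose that the loss is at most $K$ on both boxes. Then $\sum_{G_1}\alpha_i(B_1)\le2Kr$, so $\sum_{G_1}\alpha_i(B_3)\le2Kr/\varepsilon$ by Lemma 2.2. The same bound for $G_2$ follows from $B_2$.

In the direction equal to $1$ on $G_1$ and $-1$ on $G_2$, convexity on $B_3$ requires $4Kr/\varepsilon\ge2r^2(\lambda-1)$. Therefore $K\ge\frac12(\sqrt r-\varepsilon r)\ge\frac12(\sqrt r-1)$. □

This proof reaches one box along two paths, which does not happen within a single tree. However, the exponent $\frac12$ persists on one path that is known to the rule in advance.

**Theorem 4.4.** *Let $k\ge2$ and $n\ge(k+1)16^k$. There are a sum of bilinear terms in $n$ variables and one sequence of bisections along which every nested rule has loss at least $4^k/(12k+3)$ at some node. For the largest admissible $k$, this is $\Omega(\sqrt n/\log^{3/2}n)$.*

*Proof.* Put $\rho=4^k$ and $r=\rho^2$. Take disjoint groups $G_0,\dots,G_k$ of $r$ variables each, with sums $S_0,\dots,S_k$. Let

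$$Q=2\sum_{j=1}^k(S_j-S_0)^2-S_0^2,\qquad f=Q-\sum_{j=0}^k\kappa_j\sum_{i\in G_j}x_i^2,$$

where $\kappa_0=2k-1$ and $\kappa_j=2$ for $j\ge1$. Again all the terms $x_i^2$ cancel.

For $l=0,\dots,k$, let $B_l$ be the box in which the variables of $G_j$ range over $[0,2^{-j}/\rho]$ if $j\le l$, and over $[0,2^{-j}]$ if $j>l$. Fix a sequence of bisections from $X$ through $B_0\supset B_1\supset\dots\supset B_k$.

Assign the parameter $\kappa_j$ to each variable of $G_j$, and a further $2r$ to each variable of $G_l$. The resulting form is at least $Q+2S_l^2$, which is nonnegative because $S_0^2\le2(S_l-S_0)^2+2S_l^2$. Therefore

$$4d^*(B_l)\le2r\,4^{-l}+\sum_{j>l}2r\,4^{-j}+\sum_{j\le l}\kappa_j4^{-j}\le\tfrac83r\,4^{-l}+2k\le3r\,4^{-l},\tag{11}$$

where the last step uses $r\,4^{-l}\ge4^k\ge6k$.

Suppose that a nested rule has loss at most $K$ along the path, and write $A_j(B)=\sum_{i\in G_j}\alpha_i(B)$. For $l\ge1$, the variables of $G_l$ have width $2^{-l}$ in $B_{l-1}$, so (11) gives $A_l(B_{l-1})\le12Kr$. Their width in $B_k$ is smaller by the factor $\rho$, and Lemma 2.2 gives $A_l(B_k)\le12Kr\rho$. The variables of $G_0$ have width $1/\rho$, so (11) with $l=k$ gives $A_0(B_k)\le3Kr\rho$.

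Since $f(\mathbf 1)\le-r^2$, convexity on $B_k$ requires

$$r^2\le\sum_{j=0}^kA_j(B_k)\le(12k+3)Kr\rho .$$

Hence $K\ge\rho/(12k+3)$. □

## 5. Conclusions

A single αBB underestimator per node cannot, in general, be both nested and within a dimension-free factor of the optimal separation distance. The bounds obtained are collected in Table 2.

Table 2. Smallest worst-case loss of a nested rule

| Functions | Branching | Rules | Lower bound | Upper bound |
|---|---|---|---|---|
| $C^2$ | unrestricted | all | unbounded for $n=2$ | none |
| $C^2$ | longest edge | all | $(\frac1{12}-o(1))\,n/\log_2n$ | $16n/\lfloor\log_2n\rfloor$ |
| componentwise concave | unrestricted | box rules | $\frac12(\sqrt{\lfloor n/2\rfloor}-1)$ | $\sqrt n+\frac12$ |
| componentwise concave | unrestricted | all | $\Omega(\sqrt n/\log^{3/2}n)$ | $\sqrt n+\frac12$ |

The lower bounds use only the convexity of the underestimators. Neither a sharper enclosure of the Hessian matrix nor more computation can avoid them. They can be avoided by leaving the form (1): the maximum of the underestimators of a node and all its ancestors is always nested, at the cost of a relaxation that grows with the depth. The results concern accuracy at individual nodes and do not bound the total size of the tree.

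Two questions remain open. One is the logarithmic gap in the last row of Table 2. The other is the order of the loss for componentwise concave functions under longest-edge bisection, where only the upper bound of Theorem 4.2 has been proved.

## Appendix A. The stretching method: implementation by semi-definite programming

The set $P(B)$ is replaced by an inner approximation in the spirit of Ben-Tal and Nemirovski (2002). Let $\tilde P(B)$ consist of the vectors $\beta\ge0$ for which there are matrices $Y,Z\succeq0$ with

$$Y_{jj}+Z_{jj}\le\underline h_{jj}+2\beta_j,\qquad Z_{jk}\le-\max\{|\underline h_{jk}-Y_{jk}|,\ |\bar h_{jk}-Y_{jk}|\}\quad(j\ne k).\tag{12}$$

**Theorem A.1.** *Let $f\in C^2(X)$ be componentwise concave. With $\tilde P(B)$ in place of $P(B)$, Method B is a nested box rule with loss at most $2\sqrt n+1$. Each parameter is the optimal value of a semi-definite program of size polynomial in $n$, whose data are the widths and the interval Hessian matrix.*

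*Proof.* For $H\in[H](B)$, the inequalities (12) give

$$\mathbf p^T(H+2\,\mathrm{diag}(\beta))\mathbf p\ge\mathbf p^TY\mathbf p+|\mathbf p|^TZ|\mathbf p|\ge0,$$

so $\tilde P(B)\subseteq P(B)$. The set $\tilde P(B)$ is nonempty, convex and upward closed, and it satisfies (2). It is closed because $Y$ and $Z$ are bounded whenever $\beta$ is.

With $\omega$ and $\gamma$ as in Lemma 4.1, multiply the $(j,k)$ inequality of (12) by $\omega_j\omega_k$. Take $\omega_j\omega_kY_{jk}$ and $\omega_j\omega_kZ_{jk}$ as the entries of two new positive semi-definite matrices. The inequalities become linear in these entries, $\gamma$ and $t$, except for one convex quadratic constraint containing $\underline h_{ii}t^2$.

Lemma 4.1 therefore holds for $\tilde P(B)$. Moreover, (9) is the infimum of a linear fractional function with positive denominator over a set defined by linear matrix inequalities. The substitution of Charnes and Cooper (1962) turns it into one semi-definite program.

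The proof of Theorem 4.2 now applies with $\tilde d(B)=\min_{\beta\in\tilde P(B)}d(\beta,B)$ in place of $d^*(B)$. It remains to show that $\tilde d(B)\le2d^*(B)$.

Let $\beta\in P(B)$ attain $d^*(B)$ and put $v=4d^*(B)$. For $j\ne k$, let $r_{jk}$ be the radius of $[\underline h_{jk},\bar h_{jk}]$. Let $H^0\in[H](B)$ have the lower bounds on its diagonal and the midpoints elsewhere. Set

$$Y=H^0+2\,\mathrm{diag}(\beta),\qquad Z_{jk}=-r_{jk}\quad(j\ne k),\qquad Z_{jj}=\sum_{k\ne j}r_{jk}\,w_k/w_j .$$

Then $Y\succeq0$, and $\mathbf p^TZ\mathbf p=\sum_{j<k}r_{jk}w_jw_k(p_j/w_j-p_k/w_k)^2\ge0$. Hence the vector with components $\beta_j+Z_{jj}/2$ lies in $\tilde P(B)$, and

$$4\tilde d(B)\le v+\sum_{j<k}r_{jk}w_jw_k .$$

For $\epsilon\in\{-1,1\}^n$, subtract $\epsilon_j\epsilon_kr_{jk}$ from each off-diagonal entry of $H^0$. The resulting matrix lies in $[H](B)$, so it becomes positive semi-definite when $2\,\mathrm{diag}(\beta)$ is added. Testing in the direction $p_j=\epsilon_jw_j$ and averaging over all $\epsilon$ gives

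$$0\le\sum_j\underline h_{jj}w_j^2-2\sum_{j<k}r_{jk}w_jw_k+2v .$$

Since $\underline h_{jj}\le0$, it follows that $\sum_{j<k}r_{jk}w_jw_k\le v$. Thus $\tilde d(B)\le2d^*(B)$. □
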